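# Stable Existence of Solutions of Linear Vector Semi-Infinite Problems over Closed Sets

Claude

*Autonomous unpublished manuscript*

We study linear vector problems with $l$ criteria, constraints indexed continuously by a compact Hausdorff space $T$, and a variable confined to a fixed nonempty closed set $X\subset R^N$, which need not be convex. If $T$ is infinite, every problem with a weakly minimal point is a limit of problems that keep a properly minimal point under all small perturbations. For finite $T$ we find the exact number of constraints needed for this to hold for all $X$ whose asymptotic cone is a union of $k$ convex cones. For finite $T$, $N\ge4$ and $|T|+l>N$, the normalized distance from a weakly solvable problem to the stably solvable ones has the exact order $(|T|+l)^{-2/(N-3)}$ in the worst case over $X$.

## 0. Introduction

Todorov [1] proved that a weakly solvable linear vector semi-infinite problem in $R^N$ with at least $N$ constraints can be approximated by problems that have properly minimal points in a stable way. This extended his scalar result [2]. The proof rests on linear scalarization, and hence on convexity. Here we show that convexity can be dropped altogether when there are infinitely many constraints, and we determine how many constraints are needed otherwise.

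Let $N,l\ge1$, let $T$ be a nonempty compact Hausdorff space, and let $X\subset R^N$ be nonempty and closed. The Euclidean norm is written $|\cdot|$. The parameter space $\theta$ consists of the triples $\sigma=(B,b,P)$ with $B\in C(T,R^N)$, $b\in C(T)$ and $P=(p_1,\dots,p_l)\in(R^N)^l$. Its norm is

$$\|\sigma\|=\max_t|B(t)|+\max_t|b(t)|+\max_i|p_i|.$$

The problem $\sigma$ is to minimize $P(x)=(\langle p_1,x\rangle,\dots,\langle p_l,x\rangle)$ over

$$Z_X(\sigma)=\{x\in X:\langle B(t),x\rangle\le b(t)\text{ for all }t\in T\}.$$

The set $X$ is never perturbed. It may express integrality, complementarity or disjunctive conditions.

**0.1. Definition.** A point $x_0\in Z_X(\sigma)$ is *weakly minimal* if no $x\in Z_X(\sigma)$ satisfies $\langle p_i,x\rangle<\langle p_i,x_0\rangle$ for all $i$. It is *minimal* if no $x\in Z_X(\sigma)$ satisfies $P(x)\le P(x_0)$ and $P(x)\ne P(x_0)$.

**0.2. Definition** (Geoffrion [3])**.** A minimal point $x_0$ is *properly minimal* if there is $M>0$ with the following property. Whenever $x\in Z_X(\sigma)$ and $\langle p_i,x_0-x\rangle>0$, some $j$ satisfies $\langle p_i,x_0-x\rangle\le M\langle p_j,x-x_0\rangle$.

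Let $LW_X$, $LM_X$ and $LP_X$ be the sets of those $\sigma$ that have, respectively, a weakly minimal, a minimal and a properly minimal point. We ask when

$$\emptyset\ne\operatorname{int}LP_X\subset LP_X\subset LM_X\subset LW_X\subset\overline{\operatorname{int}LP_X}.\tag{$*$}$$

Theorem 2.4 of [1] states $(*)$ for $X=R^N$ and $|T|\ge N$.

Put $m=|T|+l$, with $m=\infty$ for infinite $T$. The *asymptotic cone* $X_\infty$ is the closed cone of all limits of $x_n/\tau_n$ with $x_n\in X$ and $\tau_n\to+\infty$.

**0.3. Definition.** For $k=1,2,\dots$, let $\mathcal X_k$ be the class of nonempty closed sets $X\subset R^N$ for which $X_\infty$ is a union of at most $k$ convex cones. Let $\mathcal X_\infty$ be the class of all nonempty closed subsets of $R^N$.

Thus $\mathcal X_1$ contains the closed convex sets and the mixed-integer sets $\mathbb Z^n\times R^{N-n}$, and $\mathcal X_k$ contains all unions of $k$ such sets. Our main result, Theorem 3.3, says that **$(*)$ holds for every $X\in\mathcal X_k$ if and only if $m\ge m(N,k)$**, where

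$$m(N,k)=\begin{cases}N+1,& N\le3\ \text{ or }\ k\le4,\\ N+k-3,& N\ge4\ \text{ and }\ 5\le k\le\infty.\end{cases}$$

In particular, for infinite $T$ the relation $(*)$ holds for every nonempty closed $X$. For $N\ge4$ no finite $T$ has this property.

We also prove the following.

- In the setting of [1], the exact condition for $(*)$ is $|T|\ge N+1-l$. Proposition 3.2 gives the exact condition for each individual $X\in\mathcal X_1$.
- For $N\ge4$ and $N+1\le m<\infty$, the worst normalized error in the last inclusion of $(*)$ has the order $m^{-2/(N-3)}$ (Theorem 3.4).
- For all $X$ and $T$, the three solvability sets have the same interior. They differ from it only within $4N+1$ Lipschitz hypersurfaces (Theorem 1.3 and Proposition 1.4).
- For infinite $T$, the relation $(*)$ carries over to nonconvex polynomial problems with any fixed degree bound (Corollary 3.5).

For $l=1$ and $X=R^N$, stable and generic solvability have been studied in detail by Cánovas, López, Parra and Toledo [4] and by Goberna and Todorov [5, 6]. Theorem 1.3 extends the descriptions of the interior in [1, 4] by the standard method of asymptotic cones [7]. For nonconvex problems, conditions at infinity give existence, stability and genericity results in the work of Hieu [8], Liu, Hu and Fang [9], Kim, Pham and Tuyen [10], Nghi, Kien and Tuyen [11], and Jiao, Lee and Pham [12].

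Genericity of a regularity condition in the whole parameter space does not give $(*)$, because all the regular neighbours of a solvable problem may be unsolvable. Example 3.1 shows that this happens. To our knowledge, the density theorem for arbitrary closed $X$, the threshold $m(N,k)$ and the rate are new.

## 1. Conditions for stable solvability

It is convenient to treat constraints and criteria together. Let $S$ be the disjoint union of $T$ and $\{1,\dots,l\}$, so that $|S|=m$. To $\sigma$ we attach the map $A=A_\sigma\in C(S,R^N)$ given by $A(t)=B(t)$ and $A(i)=p_i$. We write

$$\|A\|=\max_{s\in S}|A(s)|,\qquad h_A(q)=\max_{s\in S}\langle A(s),q\rangle .$$

The convex hull and the convex conical hull are denoted by $\operatorname{co}$ and $\operatorname{cone}$.

**1.1. Definition.** A map $A\in C(S,R^N)$ is *admissible* if $h_A\ge0$ on $X_\infty$. It is *coercive* if $h_A>0$ on $X_\infty\setminus\{0\}$. The problem $\sigma$ satisfies the *Slater condition* if some $x\in X$ has $\langle B(t),x\rangle<b(t)$ for all $t\in T$.

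The coercive maps form an open set, since the unit vectors of $X_\infty$ form a compact set. The Slater condition is open because $T$ is compact.

**1.2. Proposition.** *1) If $\sigma\in LW_X$, then $A_\sigma$ is admissible.*

*2) If $Z_X(\sigma)\ne\emptyset$ and $A_\sigma$ is coercive, then $\sigma\in LP_X$.*

Proof. 1) Suppose that $h_A(q)<0$, where $q=\lim x_n/\tau_n$, $x_n\in X$ and $\tau_n\to+\infty$. Then $h_A(x_n)=\tau_nh_A(x_n/\tau_n)\to-\infty$. Hence $x_n$ is feasible for large $n$, and every criterion tends to $-\infty$ along this sequence. So no point is weakly minimal.

2) We use the augmented Chebyshev scalarization, cf. [13]. Put $\bar p=\sum_ip_i$. Choose $\beta>0$ so small that $A$ stays coercive when each $p_i$ is replaced by $p_i+\beta\bar p$, and let

$$f(x)=\max_i\langle p_i+\beta\bar p,x\rangle .$$

The sublevel sets of $f$ in the closed set $Z_X(\sigma)$ are bounded. Otherwise, normalizing an unbounded sequence would give a unit vector $q\in X_\infty$ with $f(q)\le0$ and $\langle B(t),q\rangle\le0$ for all $t$, contrary to the choice of $\beta$. So $f$ has a minimizer $x_0$ on $Z_X(\sigma)$.

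For $x\in Z_X(\sigma)$ put $d_i=\langle p_i,x-x_0\rangle$ and $D=\max_id_i$. Then

$$0\le f(x)-f(x_0)\le D+\beta\sum_jd_j .$$

If $d_i<0$ for some $i$, this forces $D>0$ and $-d_i\le(\beta^{-1}+l-1)D$. Hence $x_0$ is properly minimal. ∎

**1.3. Theorem.** *For all $X$ and $T$, each of the sets $\operatorname{int}LP_X$, $\operatorname{int}LM_X$ and $\operatorname{int}LW_X$ equals*

$$\Omega_X=\{\sigma\in\theta:\sigma\text{ satisfies the Slater condition and }A_\sigma\text{ is coercive}\}.$$

Proof. The set $\Omega_X$ is open, and $\Omega_X\subset LP_X\subset LM_X\subset LW_X$ by Proposition 1.2. Conversely, let $\sigma\in\operatorname{int}LW_X$. For small $\varepsilon>0$ the problem $(B,b-\varepsilon,P)$ has a feasible point, which gives the Slater condition. If $q\in X_\infty$ and $|q|=1$, then $s\mapsto A(s)-\varepsilon q$ is admissible for small $\varepsilon>0$, by Proposition 1.2. Hence $h_A(q)\ge\varepsilon>0$. ∎

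A *Lipschitz hypersurface* in $\theta$ is a set $\{w+g(w)v:w\in H\}$, where $H$ is a closed subspace of codimension one, $v\notin H$, and $g:H\to R$ is Lipschitz. Such a set is closed and meets every line parallel to $v$ exactly once. It is therefore nowhere dense and Haar null, and for finite $T$ it has Lebesgue measure zero.

**1.4. Proposition.** *For all $X$ and $T$, the set $LW_X\setminus\Omega_X$ is covered by at most $4N+1$ Lipschitz hypersurfaces.*

Proof. If $f:\theta\to R$ is Lipschitz and $f(\sigma+cv)=f(\sigma)+c$ for all $\sigma\in\theta$ and $c\in R$, then $f^{-1}(0)$ is a Lipschitz hypersurface, with $g=-f|_H$. We construct at most $4N+1$ such functions. Below, $e_j$ is the $j$-th coordinate vector.

For each nonempty set $Q_j^\pm=\{q\in X_\infty:\pm q_j=\|q\|_\infty=1\}$, take $f(\sigma)=\min_{q\in Q_j^\pm}h_{A_\sigma}(q)$. The direction $v$ is given by $A\equiv\pm e_j$, $b=0$. If $A_\sigma$ is admissible but not coercive, one of these at most $2N$ functions vanishes at $\sigma$.

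Next let $Y=\{(x,1)/\|(x,1)\|_\infty:x\in X\}\subset R^{N+1}$. At most $2N+1$ of the sets $Y_j^\pm=\{y\in Y:\pm y_j=1\}$ are nonempty. For each of them take

$$f(\sigma)=\inf_{y\in Y_j^\pm}\ \max_{t\in T}\langle(B(t),-b(t)),y\rangle ,$$

with $v$ given by $(B,-b)\equiv\pm e_j$, $P=0$. If $\sigma$ is feasible but violates the Slater condition, one of these functions vanishes at $\sigma$.

By Proposition 1.2, the two cases cover $LW_X\setminus\Omega_X$. ∎

The next estimate reduces $(*)$ to a question about the maps $A$.

**1.5. Proposition.** *If $x_0\in Z_X(\sigma)$ and $A'$ is coercive, then*

$$\operatorname{dist}(\sigma,\Omega_X)\le(2+|x_0|)\,\|A'-A_\sigma\|.$$

*Consequently, $(*)$ holds if every admissible map is a limit of coercive maps.*

Proof. Let $\delta=\|A'-A_\sigma\|$ and $\varepsilon>0$. Take $B'$ and $P'$ from $A'$, and put $b'=b+\delta|x_0|+\varepsilon$. Then $x_0$ is a Slater point of $\sigma'=(B',b',P')$. So $\sigma'\in\Omega_X$ and $\|\sigma'-\sigma\|\le(2+|x_0|)\delta+\varepsilon$, which proves the estimate.

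Under the hypothesis of the second assertion, this estimate and Proposition 1.2 give $LW_X\subset\overline{\Omega_X}$. Since $0\in LW_X$, the set $\Omega_X=\operatorname{int}LP_X$ is nonempty. ∎

## 2. Perturbations of the coefficients

If $A(S)$ lies in a proper subspace, we may have to give $\operatorname{cone}A(S)$ an interior without losing the vectors that certify admissibility. In this section we count the indices that this requires.

**2.1. Definition.** A *test family* for $A$ is a finite family $c_1,\dots,c_n\in\operatorname{co}A(S)$, $n\ge1$, such that $\max_j\langle c_j,q\rangle\ge0$ for all $q\in X_\infty$. Its *rank* is the dimension of its linear span.

If $S$ is finite and $A$ is admissible, then $(A(s))_{s\in S}$ is a test family.

**2.2. Proposition.** *Let $A$ have a test family with $n$ members and rank $\rho$. Then $A$ is a limit of coercive maps in each of the following cases:*

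*a) $m\ge N+n-\rho$;*

*b) $\rho\le2$ and $m\ge N+1$.*

Proof. a) Choose a finite set $F\subset S$ with $|F|\ge N+n-\rho$ and $c_1,\dots,c_n\in\operatorname{co}A(F)$. It is enough to perturb $A$ on $F$. Indeed, Urysohn functions with disjoint supports extend any perturbation from $F$ to $S$ without increasing its norm.

Identify $A|_F$ with the linear map $R^F\to R^N$, $\mu\mapsto\sum_s\mu_sA(s)$. Write $c_j=A\mu_j$ with probability vectors $\mu_j$. Let $J$ be the matrix all of whose entries are $1$, and for $\varepsilon>0$ put

$$E=I+\varepsilon J,\qquad A_1=AE^{-1},\qquad \nu_j=E\mu_j .\tag{1}$$

All coordinates of $\nu_j$ are positive, $A_1\nu_j=c_j$, and $A_1\to A|_F$ as $\varepsilon\to0$.

Let $V=\operatorname{span}\{\nu_j\}$ and $L=\operatorname{span}\{c_j\}$, and let $\pi$ be the orthogonal projection of $R^N$ onto $L^\perp$. We have

$$\dim V^\perp\ge|F|-n\ge N-\rho=\dim L^\perp .$$

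So the surjections are dense among the linear maps $V^\perp\to L^\perp$. Hence there is an arbitrarily small linear map $G:R^F\to L^\perp$, vanishing on $V$, such that $\pi A_1+G$ maps $V^\perp$ onto $L^\perp$.

Put $A'=A_1+G$. Then $A'\nu_j=c_j$, $A'V=L$, and $\pi A'$ is onto $L^\perp$. Thus $A'$ is onto $R^N$, and so it is an open map. As $\nu_j$ is interior to $R^F_+$, we obtain

$$c_j\in\operatorname{int}\operatorname{cone}A'(F),\qquad j=1,\dots,n.$$

Given $0\ne q\in X_\infty$, choose $j$ with $\langle c_j,q\rangle\ge0$. For small $\tau>0$ the vector $c_j+\tau q$ lies in $\operatorname{cone}A'(F)$ and has a positive product with $q$. Hence $\langle A'(s),q\rangle>0$ for some $s\in F$. The extension of $A'$ to $S$ is therefore coercive.

b) If $0\in\operatorname{co}\{c_j\}$, the single vector $0$ is a test family, and a) applies with $n=1$, $\rho=0$.

Otherwise all $c_j$ lie in an open half-space bounded by a hyperplane through $0$. A member lying in the cone generated by the others can be deleted, because its product with $q$ is negative whenever theirs are. Delete such members as long as possible. Of three vectors in an open half-plane, one lies in the cone of the other two, and two dependent vectors in it are positive multiples of each other. So the remaining test family is linearly independent, and a) applies with $n=\rho$. ∎

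We now give three ways of producing test families.

**2.3. Proposition.** *Let $k<\infty$ and $X\in\mathcal X_k$. Then every admissible $A$ has a test family with at most $k$ members.*

Proof. Let $C$ be one of the convex cones forming $X_\infty$, and put $C^*=\{c:\langle c,q\rangle\ge0\text{ for all }q\in C\}$. If the compact convex set $\operatorname{co}A(S)$ missed $C^*$, strong separation would give $q\in C^{**}=\overline C\subset X_\infty$ with $h_A(q)<0$. This is impossible. Choose one point of $C^*\cap\operatorname{co}A(S)$ for each of the cones. ∎

**2.4. Proposition.** *For arbitrary $X$, every admissible $A$ is a limit of maps that have test families.*

Proof. Let $K=\operatorname{co}A(S)$, take $a$ in the relative interior of $K$, and put $A_\varepsilon=a+(1+\varepsilon)(A-a)$ for $\varepsilon>0$. The compact set $K$ lies in the relative interior of $\operatorname{co}A_\varepsilon(S)$. Hence it is covered by finitely many simplices contained in $\operatorname{co}A_\varepsilon(S)$. Their vertices $c_j$ satisfy $\max_j\langle c_j,q\rangle\ge h_A(q)\ge0$ on $X_\infty$, so they form a test family for $A_\varepsilon$. Finally, $A_\varepsilon\to A$ as $\varepsilon\to0$. ∎

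The third construction is quantitative. It uses the following theorem of Naszódi, Nazarov and Ryabogin [14], whose exponent goes back to Dudley and to Bronshtein and Ivanov.

**2.5. Theorem** ([14])**.** *For each $d\ge2$ there is a constant $\gamma_d$ with the following property. If $Q\subset R^d$ is a convex body with centroid $0$ and $0<\varepsilon<1/2$, then $(1-\varepsilon)Q\subset\Pi\subset Q$ for some polytope $\Pi$ with at most $\gamma_d\varepsilon^{-(d-1)/2}$ vertices.*

**2.6. Proposition.** *Let $N\ge4$ and $N+1\le m<\infty$. For arbitrary $X$, the distance from an admissible $A$ to the set of coercive maps is at most $C\|A\|m^{-2/(N-3)}$, where $C$ depends only on $N$.*

Proof. Let $W=\operatorname{span}A(S)$ and $r=\dim W$. If $0\in\operatorname{co}A(S)$, the distance is zero, by Proposition 2.2 with the test family $\{0\}$. If $r\le2$ or $r=N$, it is zero by the same proposition with the family $(A(s))_{s\in S}$.

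We may therefore assume $0\notin\operatorname{co}A(S)$ and $3\le r\le N-1$, and we work inside $W$. The cone $K=\operatorname{cone}A(S)$ is closed and pointed and has interior points.

*Step 1: a centred section of $K$.* Let $e$ be the centroid of the convex body $D=\operatorname{co}(\{0\}\cup A(S))$. Then $e\in\operatorname{int}K$ and $|e|\le\|A\|$. Minkowski's inclusion $e-D\subset r(D-e)$ for the centroid (see [15]) gives

$$(r+1)e-A(s)\in K,\qquad s\in S.\tag{2}$$

Consider the characteristic function of the cone (cf. [16]),

$$\chi(\varphi)=\int_K\exp(-\langle\varphi,y\rangle)\,dy,$$

on the compact set $\{\varphi\in K^*:\langle\varphi,e\rangle=1\}$. It is lower semicontinuous by Fatou's lemma, and it is finite and smooth on $\operatorname{int}K^*\ne\emptyset$. It is infinite on the boundary of $K^*$. Indeed, a boundary point $\varphi$ vanishes on a ray of $K$, so the integrand is bounded away from zero on the sum of that ray and a ball in $K$.

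Hence $\chi$ attains its minimum on this compact set at some $\varphi\in\operatorname{int}K^*$. By the Lagrange rule, $\int_Ky\exp(-\langle\varphi,y\rangle)\,dy$ is parallel to $e$. Integration over the level sets of $\varphi$ shows that this integral is a positive multiple of the centroid of

$$Q=\{y\in K:\langle\varphi,y\rangle=1\}.$$

Since $\langle\varphi,e\rangle=1$, the centroid of $Q$ is $e$. Moreover, (2) gives

$$0<\langle\varphi,A(s)\rangle\le r+1\le N,\qquad s\in S.\tag{3}$$

*Step 2: a small test family.* The body $Q$ has dimension $r-1$, which lies between $2$ and $N-2$. Let $\gamma=\max\{\gamma_2,\dots,\gamma_{N-2}\}$ and $0<\varepsilon<1/2$. Theorem 2.5 gives a polytope $\Pi$ with $n\le\gamma\varepsilon^{-(N-3)/2}$ vertices such that $e+(1-\varepsilon)(Q-e)\subset\Pi\subset Q$. Define a linear map of $W$ by

$$\Lambda y=y+\frac{\varepsilon}{1-\varepsilon}\bigl(y-\langle\varphi,y\rangle e\bigr),$$

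and put $A_1=\Lambda A$. By (3),

$$\|A_1-A\|\le2(N+1)\varepsilon\|A\|.\tag{4}$$

On the hyperplane containing $Q$, the map $\Lambda$ is the homothety with centre $e$ and ratio $1/(1-\varepsilon)$. Therefore

$$Q\subset\Lambda\Pi\subset\Lambda Q\subset\operatorname{cone}A_1(S).$$

The vertices of $\Lambda\Pi$ are nonzero, so they have positive multiples $c_1,\dots,c_n\in\operatorname{co}A_1(S)$. Suppose that $\langle c_j,q\rangle<0$ for all $j$. Then $\langle\cdot,q\rangle$ is negative on $Q$, and hence on $A(S)$. Since $A$ is admissible, $q\notin X_\infty$. Thus the $c_j$ form a test family for $A_1$.

*Step 3: the choice of $\varepsilon$.* Take $\varepsilon=(2\gamma/m)^{2/(N-3)}$. There is $m_0=m_0(N)\ge2N$ such that $\varepsilon<1/2$ for $m\ge m_0$. For these $m$ we have $n\le m/2\le m-N$. By Proposition 2.2 a), $A_1$ is a limit of coercive maps, and (4) gives the estimate.

For $N+1\le m<m_0$, the zero map is a limit of coercive maps, so the distance is at most $\|A\|$. Enlarging $C$ covers these values of $m$. ∎

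## 3. Relations between the solvability sets

We begin with the construction behind both the threshold $N+k-3$ and the lower bound for the rate. Its last step is a rank count. Related dimension arguments for nested polytopes occur in the study of nonnegative rank [17].

**3.1. Example.** Let $2\le d\le N-2$ and $0<\eta\le1$. Let $u_1,\dots,u_n$ be unit vectors in $R^d$ at mutual distances at least $\eta$, and suppose that

$$n\le m<N+n-d-1.\tag{5}$$

In $R^N=R^d\times R\times R^{N-d-1}$ put

$$a_j=(u_j,1,0),\qquad \psi_j=(-u_j,1,0),\qquad X=\bigcup_{j=1}^n\{x:\langle a_j,x\rangle\ge0\}.$$

Then $X_\infty=X$ and $X\in\mathcal X_n$. List $S$ as $s_1,\dots,s_m$, with $s_1$ the index of a criterion. Put $A(s_i)=a_i$ for $i\le n$ and $A(s_i)=(0,1,0)$ for $i>n$. This defines $B$ and $P$. Finally, let $x_0=-\psi_1$, $b(t)=\langle B(t),x_0\rangle$ and $\sigma=(B,b,P)$.

*Then $\|A\|=|x_0|=\sqrt2$, the point $x_0$ is weakly minimal for $\sigma$, and*

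$$\operatorname{dist}(\sigma,\operatorname{int}LP_X)\ge\eta^2/6.$$

Proof. Since $1-\langle u_i,u_j\rangle=|u_i-u_j|^2/2$, we have

$$\langle\psi_j,A(s_j)\rangle=0,\qquad\langle\psi_j,A(s_i)\rangle\ge\eta^2/2\quad(i\ne j).\tag{6}$$

Hence $x_0\in Z_X(\sigma)$, $P(x_0)\le0$, and $b(t)<0$ for all $t$. A feasible point $x$ that improved every criterion strictly would satisfy $\langle A(s),x\rangle<0$ for all $s$. This is impossible for $x\in X$, so $x_0$ is weakly minimal.

By Theorem 1.3, it remains to show that no coercive $A'$ has $\delta=\|A'-A\|<\eta^2/6$. Suppose that one does.

Each $a_j$ lies in $\operatorname{cone}A'(S)$. Otherwise Farkas' lemma gives $q$ with $h_{A'}(q)\le0<\langle a_j,q\rangle$, and then $q\in X_\infty\setminus\{0\}$, contrary to coercivity. Write

$$a_j=\sum_{i=1}^m\mu_{ji}A'(s_i),\qquad\mu_{ji}\ge0,\qquad w_j=\sum_{i=1}^m\mu_{ji}>0 .$$

Taking the product with $\psi_j$ and using (6), we get

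$$0\ge\frac{\eta^2}{2}(w_j-\mu_{jj})-\sqrt2\,\delta w_j .$$

Thus $w_j-\mu_{jj}<w_j/2$. The matrix $(\mu_{ji})_{j,i\le n}$ is therefore strictly diagonally dominant, and the $n$ vectors $(\mu_{j1},\dots,\mu_{jm})$ are linearly independent.

The linear map $A':R^m\to R^N$ sends their span into $R^d\times R\times\{0\}$. By (5),

$$\operatorname{rank}A'\le(d+1)+(m-n)<N .$$

So some $q\ne0$ is orthogonal to $A'(S)$. One of the vectors $\pm q$ belongs to $X_\infty$, which contradicts coercivity. ∎

When $X_\infty$ is convex, the question can be settled for each set separately.

**3.2. Proposition.** *Let $X\in\mathcal X_1$, and let $\lambda$ be the dimension of $L=X_\infty\cap(-X_\infty)$. If $m\ge\lambda+1$, then $(*)$ holds. If $m\le\lambda$, then $\operatorname{int}LW_X=\emptyset$.*

Proof. Let $m\le\lambda$. For any $A$, some nonzero $q\in L$ is orthogonal to $m-1$ of the vectors $A(s)$. After a change of sign, $h_A(q)\le0$. So no map is coercive, and Theorem 1.3 applies.

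Let $m\ge\lambda+1$ and let $A$ be admissible. By Proposition 2.3, some $c\in\operatorname{co}A(S)$ is nonnegative on $X_\infty$, and hence vanishes on $L$. The closed convex cone $X_\infty\cap L^\perp$ is pointed, so some $g\in L^\perp$ is positive on $X_\infty\setminus L$. Adding an arbitrarily small positive multiple of $g$ to $A$ and to $c$, we may assume that $c$ is positive on $X_\infty\setminus L$.

Choose a finite $F\subset S$ with $c\in\operatorname{co}A(F)$ and $|F|\ge\lambda+1$. Construction (1) gives $A_1$ near $A|_F$ and a strictly positive $\nu\in R^F$ with $A_1\nu=c$. Since $\dim\nu^\perp\ge\lambda$, there is an arbitrarily small linear map $G:R^F\to L$ with $G\nu=0$ such that the range of $A'=A_1+G$ projects orthogonally onto all of $L$.

Suppose that $q\in X_\infty$ and $\langle A'(s),q\rangle\le0$ for all $s\in F$. Then

$$0\le\langle c,q\rangle=\sum_{s\in F}\nu_s\langle A'(s),q\rangle\le0 .$$

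Hence $q\in L$ and $q$ is orthogonal to the range of $A'$, so $q=0$. Extending the perturbation to $S$ as in Proposition 2.2, we get a coercive map near $A$. Proposition 1.5 now gives $(*)$. ∎

Thus for $X=R^N$, and for $X=\mathbb Z^n\times R^{N-n}$, the relation $(*)$ is equivalent to $|T|\ge N+1-l$. We now come to the main result.

**3.3. Theorem.** *Let $k\in\{1,2,\dots,\infty\}$. The relations*

$$\emptyset\ne\operatorname{int}LP_X\subset LP_X\subset LM_X\subset LW_X\subset\overline{\operatorname{int}LP_X}$$

*hold for every $X\in\mathcal X_k$ if and only if $|T|+l\ge m(N,k)$. In particular, they hold for every nonempty closed $X\subset R^N$ if and only if either $T$ is infinite, or $N\le3$ and $|T|+l\ge N+1$.*

Proof. *Sufficiency.* Let $m\ge m(N,k)$ and $X\in\mathcal X_k$. By Proposition 1.5, it suffices to approximate an admissible $A$ by coercive maps. There are three cases.

- If $m=\infty$, every map with a test family is a limit of coercive maps, by Proposition 2.2 a). Proposition 2.4 then gives the claim.
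- If $m<\infty$ and $N\le3$, the test family $(A(s))_{s\in S}$ has $m$ members, and its rank is either $N$ or at most $2$. Part a) or part b) of Proposition 2.2 applies, respectively.
- If $m<\infty$ and $N\ge4$, then $k<\infty$ and $m\ge\max\{N+1,N+k-3\}$. Proposition 2.3 gives a test family with $n\le k$ members. Let $\rho$ be its rank. If $\rho\le2$, Proposition 2.2 b) applies. If $\rho\ge3$, then $m\ge N+k-3\ge N+n-\rho$, and Proposition 2.2 a) applies.

*Necessity.* If $m\le N$, then $(*)$ fails for $X=R^N$ by Proposition 3.2. Let $N+1\le m<m(N,k)$. Then $m$ is finite, $N\ge4$ and $m<N+k-3$. Put $n=\min\{k,m\}$. Whether $n=k$ or $n=m$, we have $n\le m<N+n-3$. Example 3.1, with $d=2$ and any $n$ distinct points of the unit circle, gives $X\in\mathcal X_k$ and a problem in $LW_X\setminus\overline{\operatorname{int}LP_X}$. ∎

For $N\ge4$, the passage from finitely many to infinitely many constraints takes place at the following rate.

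**3.4. Theorem.** *For each $N\ge4$ there are constants $c_N,C_N>0$ such that the following holds whenever $N+1\le m<\infty$.*

*1) For every nonempty closed $X\subset R^N$, every $\sigma\in LW_X$ and every $x_0\in Z_X(\sigma)$,*

$$\operatorname{dist}(\sigma,\operatorname{int}LP_X)\le C_N(1+|x_0|)\,\|A_\sigma\|\,m^{-2/(N-3)}.$$

*2) There are a union $X$ of $m$ closed half-spaces, a problem $\sigma\in LW_X$ and a point $x_0\in Z_X(\sigma)$ with $\|A_\sigma\|=|x_0|=\sqrt2$ such that*

$$\operatorname{dist}(\sigma,\operatorname{int}LP_X)\ge c_N\,m^{-2/(N-3)}.$$

Proof. 1) The map $A_\sigma$ is admissible by Proposition 1.2. Combine Propositions 2.6 and 1.5 with Theorem 1.3.

2) The unit sphere of $R^{N-2}$ contains $m$ points at mutual distances at least $\eta=c\,m^{-1/(N-3)}$, where $c\in(0,1]$ depends only on $N$. To obtain them, take a cubic grid in the unit ball of $R^{N-3}$ and lift it to a hemisphere. Condition (5) holds with $d=N-2$ and $n=m$. Example 3.1 gives the claim with $c_N=c^2/6$. ∎

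Since $X$ is arbitrary when $T$ is infinite, the data need not be linear. Let $\mathcal V$ be a finite-dimensional normed space of continuous functions on $R^n$ that contains the affine functions. An example is the space of polynomials of degree at most $d$, for any $d\ge1$. Fix a nonempty closed set $Y\subset R^n$. To each $(g,f)\in C(T,\mathcal V)\times\mathcal V^l$ attach the problem

$$\text{minimize }(f_1(y),\dots,f_l(y))\quad\text{subject to }y\in Y,\quad g(t)(y)\le0\ \ (t\in T).$$

Its solutions are defined as in 0.1 and 0.2, with $f_i$ in place of $\langle p_i,\cdot\rangle$.

**3.5. Corollary.** *Let $T$ be infinite. In $C(T,\mathcal V)\times\mathcal V^l$, the sets of problems having a properly minimal, a minimal and a weakly minimal point have the same interior. This interior is nonempty and dense in each of the three sets.*

Proof. Choose a basis $1,\phi_1,\dots,\phi_N$ of $\mathcal V$ with $\phi_i(y)=y_i$ for $i\le n$. Let $\Phi=(\phi_1,\dots,\phi_N)$ and $X=\Phi(Y)$. The set $X$ is closed, being the graph of a continuous map over $Y$.

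Expansion in this basis identifies the parameter space with $\theta\times R^l$. The last factor holds the constant terms of the criteria, which do not affect the solutions. The substitution $x=\Phi(y)$ turns each problem into the corresponding linear problem over $X$ and preserves all three kinds of solutions. Theorems 1.3 and 3.3 give the assertion. ∎

For polynomials of even degree $d$, coercivity can also be obtained by adding $\varepsilon|y|^d$ to all the data. For odd $d$ and $Y=R^n$ no form of degree $d$ is positive away from the origin, so that correction is unavailable. The corollary covers both cases.
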